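# Tight Limits on Efficient Reward Poisoning in Offline Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

By editing the rewards in an offline dataset, an attacker can make a chosen policy dominant in every Markov game that the data leaves plausible. Wu, McMahan, Zhu, and Xie (2023) compute such attacks by backward induction on confidence bounds. We determine how far their method can be improved in polynomial time. We say that an algorithm has *slack* $\varepsilon$ if it secures dominance margin $\iota$ for no more than the optimal cost of margin $\iota+\varepsilon$. With horizon $H$, reward bound $b$, reward radius $\rho$, and transition radius $\tau$, backward induction needs slack $\Omega(\min\{b,\tau H^2b\})$. It can pay nearly the worst-case price on data that needs no poisoning. We give a linear program with slack $O(\min\{b,\,H\rho+\tau^2H^3b\})$ and prove that, for the usual Hoeffding radii, this is optimal up to a constant factor unless P = NP. Consequently, efficient near-optimal poisoning needs a visit count growing as $H^3$ per state-action pair, whereas backward induction needs $H^4$.

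## Introduction

Offline multi-agent reinforcement learning (MARL) relies on logged rewards, so whoever can edit the log can influence the learned policies. Wu et al. (2023) formalized this threat. Their attacker does not know the learners' algorithm. It therefore seeks the cheapest edit that makes its target a Markov perfect dominant strategy equilibrium (MPDSE) in every game of a confidence set.

Their main tool is *$Q$ confidence-bound backward induction*, which requires a lower bound on the target action's value to exceed an upper bound on each alternative's value. This condition is sufficient, but the two bounds may be attained in different games. The attacker may then pay to rule out a failure that occurs in no plausible game. We ask how much of this loss an efficient attacker can recover.

### Our Contributions

We answer this question up to constant factors, in the original attack model.

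| Method | Slack, capped at $b$ | Visit count for slack a small multiple of $b$ |
|---|---|---|
| Backward induction | $\Theta(\tau H^2b)$ | $\propto H^4$ |
| Our linear program | $O(H\rho+\tau^2H^3b)$ | $\propto H^3$ |
| Any polynomial-time attack, if P ≠ NP | $\Omega(H\rho+\tau^2H^3b)$ | at least $\propto H^3$ |

The lower bounds hold on datasets that visit all state-action pairs equally often, with equal radii everywhere. The two terms in the last row have different causes. The term $\tau^2H^3b$ comes from the difficulty of recognizing a successful attack. The term $H\rho$ remains even with known transitions, where recognizing success is easy but finding a cheap attack is hard.

### Related Work

**Offline Reward Poisoning:** Ma et al. (2019) formulated single-agent batch poisoning as convex optimization. Our model is that of Wu et al. (2023). Wu et al. (2024) use similar confidence bounds in zero-sum games, and note that the optimality of their attack depends on the quality of this outer approximation. Neither paper quantifies the loss.

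**Comparing Policies under Uncertainty:** Robust dynamic programming computes the worst-case value of one policy (Iyengar 2005). The work closest to ours is Petrik, Chow, and Ghavamzadeh (2016). They observe that comparing separate pessimistic and optimistic values is conservative, and prove that the exact comparison is NP-hard for $L^1$ confidence sets. Related hardness results concern memoryless schedulers (Gerlach et al. 2025), regret certification (Engelen et al. 2026), and interval models (Song and Marrero 2026). Hardness of exact comparison is therefore known. To our knowledge, the best efficiently attainable accuracy, as a function of the radii and the horizon, is new.

**Techniques:** Our upper bound uses the simulation lemma (Kearns and Singh 2002). Expanding values in the model error is also standard (Mannor et al. 2007). Our first reduction uses the classical encoding of maximum cut as convex maximization over a box, which Poljak and Rohn (1993) applied to robustness questions.

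## Preliminaries

**Markov Games.** There are $n$ learners, a state set $\mathcal S$, a joint action set $\mathcal A$, and $H$ periods. Fix a deterministic target policy $\pi^\dagger$. In a game $G$ with transitions $P$ and rewards $R$, all values refer to this policy:
$$Q_{i,h}(s,a)=R_{i,h}(s,a)+P_h(s,a)\cdot V_{i,h+1},\qquad V_{i,h}(s)=Q_{i,h}(s,\pi_h^\dagger(s)),\qquad V_{i,H+1}=0.$$

**Offline Data.** The dataset consists of episodes that together visit every triple $(h,s,a)$. A *poisoning* replaces its rewards $r^0$ by $r^\dagger$ at cost $\|r^\dagger-r^0\|_1$. All rewards lie in $[-b,b]$, where $b<\infty$. Hats denote the empirical game of the dataset at hand, so $\hat R,\hat Q,\hat V$ are linear in $r^\dagger$, while $\hat P$ does not depend on it.

A game is *plausible* if its rewards lie in $[-b,b]$ and, for all $i,h,s,a$,
$$|R_{i,h}(s,a)-\hat R_{i,h}(s,a)|\le\rho^R_h(s,a),\qquad \|P_h(s,a)-\hat P_h(s,a)\|_1\le\rho^P_h(s,a).$$
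We write
$$\rho=\max\rho^R_h(s,a),\qquad \tau=\tfrac12\max\rho^P_h(s,a),\qquad \Lambda=H\rho+\tau H^2b.$$
An instance is *balanced* if all triples have the same visit count $N$ and the same radii.

### Attack Model

A *comparison* $\omega=(i,h,s,a,a')$ consists of two joint actions that differ only for learner $i$, with $a_i=\pi^\dagger_{i,h}(s)$. Its *gap* is $g_\omega(G)=Q_{i,h}(s,a)-Q_{i,h}(s,a')$. Define
$$M(r^\dagger)=\min_\omega\ \min_{G\text{ plausible}}g_\omega(G),\qquad \mathrm{OPT}(\iota)=\min\{\|r^\dagger-r^0\|_1: M(r^\dagger)\ge\iota\}.$$
The condition $M(r^\dagger)\ge\iota$ says that $\pi^\dagger$ is an $\iota$-MPDSE of every plausible game. This is the attacker's goal in Wu et al. (2023).

**Definition 1 (Slack).** An attack algorithm receives an instance and $\iota>0$. It either gives up or returns a poisoning with $M(r^\dagger)\ge\iota$. It has *slack* $\varepsilon$ and *ratio* $K$ if, whenever $\mathrm{OPT}(\iota+\varepsilon)<\infty$, it returns a poisoning of cost at most $K\cdot\mathrm{OPT}(\iota+\varepsilon)$. The ratio is $1$ unless stated otherwise.

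Gaps in the last period never exceed $2b$, so slack $2b$ is trivial. Our upper bounds hold for all instances. We match them in the following regime, where $c_0>0$ is a sufficiently small absolute constant.

**Assumption 1.** $H\ge1/c_0$, $\ 0<\tau\le c_0/H$, and $0<\rho\le2\tau b$.

The standard example is the Hoeffding choice
$$\rho=2b\sqrt{\ell/N},\qquad \tau=\sqrt{(|\mathcal S|+\ell)/N},\qquad \ell=\log(H|\mathcal S||\mathcal A|/\delta).\tag{1}$$
For large $H$, it satisfies the assumption once $N\ge c_0^{-2}(|\mathcal S|+\ell)H^2$. Numerical inputs are taken to be rational.

## Poisoning Framework

We first measure what backward induction loses, and then give a program that loses less. All proofs are in the appendix.

### Suboptimality of Backward Induction

Wu et al. (2023, program (3)–(7)) compute $\underline Q$ by minimizing each step of the Bellman recursion over the confidence sets, and $\overline Q$ by maximizing. They then minimize the cost subject to
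$$\underline Q_{i,h}(s,a)\ge\overline Q_{i,h}(s,a')+\iota\qquad\text{for every comparison}.\tag{2}$$

**Theorem 1.** *Program (2) has slack $2\Lambda$. Conversely, suppose that Assumption 1 holds and $4\mid H$. For every $n\ge3$ and $N\ge1$, there are a balanced instance with two actions per learner and a number $\theta\ge\min\{b,\tau H^2b\}/128$ such that:*

1. *$\mathrm{OPT}(\theta/32)=0$;*
2. *for every $\iota>0$, every solution of (2) costs at least $2^{n-9}NH|\mathcal S|\theta$.*

Rewriting every reward in this dataset costs at most $2bn2^nNH|\mathcal S|$. Thus, when $\tau H^2\ge1$, backward induction pays an $\Omega(1/n)$ fraction of that amount although the clean data already meets the attacker's goal.

### A First-Order Program

If two actions lead to the same future states, errors at those states affect both values equally. We keep track of this cancellation.

Fix a comparison $\omega=(i,h,s,a,a')$ and suppress $i$. Start the empirical game from $(h,s,a)$ and follow $\pi^\dagger$ afterwards. Do the same from $(h,s,a')$. For a triple $\zeta$ in period $k(\zeta)$, let $d_\omega(\zeta)$ be its probability of being visited in the first process minus that in the second. The starting triples count as visited. Write $\xi=R-\hat R$ and $\Delta=P-\hat P$, and let $\operatorname{sp}f=\max f-\min f$.

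**Lemma 2.** *Every game within the confidence radii satisfies*
$$|Q_h(s,a)-\hat Q_h(s,a)|\le H\rho+\tau\sum_{k=2}^{H}\operatorname{sp}\hat V_k\le\Lambda$$
*and, with $\eta=4\tau H\Lambda$,*
$$\Big|g_\omega(G)-g_\omega(\hat G)-\sum_\zeta d_\omega(\zeta)\big[\xi(\zeta)+\Delta(\zeta)\cdot\hat V_{k(\zeta)+1}\big]\Big|\le\eta.$$

The sum can be minimized one triple at a time. Let $\mathcal B(\zeta)$ be the set of permitted transition errors at $\zeta$, and put
$$\mathrm{Lin}_\omega(r^\dagger)=g_\omega(\hat G)+\sum_\zeta\ \min_{\Delta\in\mathcal B(\zeta)}d_\omega(\zeta)\,\Delta\cdot\hat V_{k(\zeta)+1}.$$
Our attacker minimizes the cost subject to
$$\mathrm{Lin}_\omega(r^\dagger)\ge\iota+2H\rho+\eta\qquad\text{for every comparison }\omega.\tag{3}$$

**Theorem 3.** *Program (3) is a linear program of polynomial size. Its solutions satisfy $M(r^\dagger)\ge\iota$, and it has slack $10H\rho+8\tau^2H^3b$.*

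For $H^{-2}\le\tau\ll H^{-3/2}$ and $\iota\le\theta/64$, this program pays nothing on the instance of Theorem 1.

## Hardness Analysis

It is natural to try to continue the expansion to second order, or to treat the reward intervals more carefully. Neither can improve Theorem 3 by more than a constant factor.

**Overview of results:** We give one reduction for each term of the slack and then combine them. Both reductions accept $H,N,\rho,\tau,b$ as inputs. They run in time polynomial in the graph size, $H$, $N$, and the bit length of the other parameters. The bounds therefore apply to every polynomial scaling of the parameters within the stated ranges.

**Setup:** For a graph $\Gamma=(U,E)$, let $\operatorname{cut}(\Gamma)$ be the largest fraction of edges in a cut. Let $\operatorname{vc}(\Gamma)$ be the smallest fraction of vertices in a vertex cover. We use the following known result (Berman and Karpinski 1999).

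**Fact.** *There is a constant $\gamma\in(0,1)$ such that, given a graph of maximum degree three and a rational $\alpha$, it is NP-hard to distinguish $\operatorname{cut}(\Gamma)\le\alpha$ from $\operatorname{cut}(\Gamma)\ge\alpha+\gamma$. The same holds for $\operatorname{vc}$.*

We may assume $\alpha\in[1/2,1]$. For cuts this is automatic, and for covers we add disjoint copies of $K_4$ and reduce $\gamma$. For covers we may also assume that $\alpha|U|$ is an integer. Below, $c$ denotes a positive absolute constant.

### Transition Uncertainty

**Theorem 4.** *Suppose that Assumption 1 holds and that $N\ge1/\tau$ is a multiple of $12|E|$. Let $\varepsilon=c\min\{b,\tau^2H^3b\}$. From $(\Gamma,\alpha)$ we can construct a balanced instance with one learner, two actions, and $4|E|+2$ states such that:*

1. *if $\operatorname{cut}(\Gamma)\le\alpha$, then $M(r^0)\ge2\varepsilon$;*
2. *if $\operatorname{cut}(\Gamma)\ge\alpha+\gamma$, then $M(r^0)\le-2\varepsilon$.*

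The construction explains the exponents. Over $L$ periods, transition errors can move the value of each vertex independently by about $\tau L^2b$. Over the $L$ preceding periods, they can remove about $\tau L$ probability from the less useful endpoint of each edge. The combined effect is about $\tau^2L^3b$ times the size of a cut. The first-order effect is much larger, and we cancel it exactly with rewards.

With one learner, dominance is simply optimality. The obstacle therefore remains if the attacker aims only for a Nash or correlated equilibrium.

### Reward Uncertainty

**Theorem 5.** *Suppose that $H\ge1/c_0$, $\ 0\le\tau H^2\le c_0$, $\ 0<H^2\rho\le2c_0b$, and $2|U|$ divides $N$. Let $\varepsilon=\gamma H\rho/16$ and $K\ge1$. In time also polynomial in $K$, we can construct a balanced two-learner instance and a budget $C$ such that:*

1. *if $\operatorname{vc}(\Gamma)\le\alpha$, then $\mathrm{OPT}(2\varepsilon)\le C$;*
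2. *if $\operatorname{vc}(\Gamma)\ge\alpha+\gamma$, then $\mathrm{OPT}(0)>KC$.*

Here the cause is the truncation of confidence intervals to $[-b,b]$. A reward placed at $b$ has an interval of length $\rho$ rather than $2\rho$, and choosing which rewards to place there is a covering problem.

**Remark.** With $\tau=0$, the proof also shows that program (2) itself is NP-hard for finite $b$. Unless P = NP, its linear reformulation (Wu et al. 2023, Theorem 7) cannot be both efficient and exact when the intervals are truncated. Our Theorem 1 holds whether or not (2) uses truncated intervals.

### Tight Bounds

**Theorem 6.** *Let $\varepsilon^*=\min\{b,\,H\rho+\tau^2H^3b\}$. Slack $10\varepsilon^*$ is achievable in polynomial time. Unless P = NP, slack $c\varepsilon^*$ is not achievable in polynomial time with any constant ratio, even on balanced instances satisfying Assumption 1.*

**Corollary 7.** *Use the radii (1), write $\nu=N/(|\mathcal S|+\ell)$, and fix a sufficiently small constant $\beta>0$. Under Assumption 1, slack $\beta b$ is:*

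1. *achieved by (3) when $\nu\ge C_\beta H^3$, for a constant $C_\beta$;*
2. *not achievable in polynomial time when $\nu\le H^3$, unless P = NP;*
3. *not achieved by (2) when $\nu\le H^4$.*

## Conclusion

Backward induction on confidence bounds is not the best efficient reward-poisoning attack. Accounting for first-order cancellation saves a factor of $H$ in the data needed for a near-optimal attack, and no polynomial-time method saves more unless P = NP. For defenders, Theorem 1 shows that a high cost under backward induction does not certify that a dataset is expensive to poison.

Our hardness results are worst-case and use a growing state space. We have not optimized their constants. The corresponding question for variance-dependent confidence sets remains open.

## Appendix

### Two Observations

**Realizing a game as a dataset.** Suppose that the entries of $\hat P$ are multiples of $1/N$, and that in each period the average of the transition matrices over joint actions is doubly stochastic. Take $N$ copies of every triple, and assign rewards $\hat R$ and successors in the prescribed proportions. Each state then has $N|\mathcal A|$ arrivals and $N|\mathcal A|$ departures between consecutive periods. Matching them produces the episodes of a balanced dataset. It therefore suffices to describe empirical games with these two properties.

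**Comparisons with a common transition.** Every permitted error satisfies $|\Delta\cdot f|\le\tau\operatorname{sp}f$. Hence, if $\hat P_h(s,a)=\hat P_h(s,a')$, then
$$g_\omega(G)\ge\hat R_h(s,a)-\hat R_h(s,a')-2\rho-2\tau\operatorname{sp}V_{h+1}.\tag{4}$$

### Proof of Lemma 2

Subtracting the Bellman equations gives two identities:
$$\begin{aligned}Q_h-\hat Q_h&=\xi_h+\Delta_h\hat V_{h+1}+P_h(V_{h+1}-\hat V_{h+1})\\&=\xi_h+\Delta_hV_{h+1}+\hat P_h(V_{h+1}-\hat V_{h+1}).\end{aligned}$$
Iterating the first and using $\operatorname{sp}\hat V_{k+1}\le2(H-k)b$ proves the first claim. Iterating the second from both actions gives
$$g_\omega(G)-g_\omega(\hat G)=\sum_\zeta d_\omega(\zeta)\big[\xi(\zeta)+\Delta(\zeta)\cdot V_{k(\zeta)+1}\big].$$
Replacing $V$ by $\hat V$ changes each bracket by at most $2\tau\Lambda$, and $\sum_\zeta|d_\omega(\zeta)|\le2H$. ∎

### Proof of Theorem 1

Each of $\underline Q$ and $\overline Q$ is the $Q$ function of a game within the radii, so each is within $\Lambda$ of $\hat Q$. Since $\hat G$ is plausible, $M(r^\dagger)\ge\iota+2\Lambda$ implies (2). In turn, (2) implies $M(r^\dagger)\ge\iota$. This proves the upper bound.

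**Construction.** Let
$$m=\Big\lfloor\min\Big\{\frac H8,\frac1{64\tau H}\Big\}\Big\rfloor\ge2,\qquad\theta=\tau Hmb.$$
Then $\min\{b,\tau H^2b\}/128\le\theta\le b/64$. The states are $1,\dots,m$, and every target action is $1$. Learners $i\ge2$ receive $b$ for action 1 and $-b$ for action 2. The transitions and learner 1's rewards are as follows.

- If $a_2=1$, the state $s$ stays fixed. Learner 1 receives $8bs/H$ for action 1 and $8bs/H-\theta/16$ for action 2. We call these *resting* comparisons.
- If $a_2=2$, then $a_3$ selects the odd or the even edges of the path $1,\dots,m$. If $s$ lies in a selected edge $\{x,x+1\}$, learner 1's action 1 leads to $x+1$ and action 2 leads to $x$. Otherwise the state stays fixed. On selected edges in periods $h\le H/2$, learner 1's two actions pay $-b$ and $b$ respectively. We call these *ladder* comparisons. In the remaining cases they pay $b$ and $-b$.

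The average transition matrix is doubly stochastic.

**The clean data suffices.** For learner 1, $\hat V_h(s)=8bs(H-h+1)/H$. For the other learners, $\hat V_h$ is constant. Lemma 2 gives $|Q-\hat Q|\le H\rho+8\theta\le b/2$. Every comparison other than a resting one has empirical gap at least $2b$, and hence gap at least $b$ in every plausible game. By (4), a resting comparison has gap at least
$$\theta/16-2\rho-18\tau mb\ \ge\ \theta/16-22\theta/H\ \ge\ \theta/32.$$

**Program (2) is expensive.** Take any solution. For a comparison $\omega$ of learner 1, let $z_\omega$ be the total absolute change in its two empirical rewards. Let $Z_h$ be the sum of these numbers in period $h$, and let $Z=\sum_hZ_h$. Different comparisons use different entries, so the cost is at least $NZ$.

Let $\underline V,\overline V$ be learner 1's bounds at the target joint action. For a ladder comparison, (2) implies
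$$\underline V_{h+1}(x+1)-\overline V_{h+1}(x)\ge2b-z_\omega.$$
Each edge has $2^{n-2}$ ladder comparisons in each period $h\le H/2$. Averaging them and summing along the path gives
$$\Phi_h:=\max\overline V_{h+1}-\min\underline V_{h+1}\ge mb-2^{2-n}Z_h.$$
Also, $\Phi_h\ge0$ for every $h$.

Put $w_h=\overline V_h-\underline V_h$. Either recursion may move mass $\tau$ to an extreme state, so $w_h(s)\ge(1-\tau)w_{h+1}(s)+\tau\Phi_h$. Since $(1-\tau)^H\ge1/2$, for $h\le H/4$ we obtain
$$w_{h+1}(s)\ge\frac\tau2\sum_{k=H/4+1}^{H/2}\Phi_k\ge\frac\theta8-2^{1-n}\tau Z.$$
For a resting comparison, (2) implies $z_\omega\ge w_{h+1}(s)-\theta/16$. There are $2^{n-4}Hm$ resting comparisons with $h\le H/4$. Summing over them gives
$$Z\ge2^{n-8}Hm\theta-\tau HmZ/8.$$
As $\tau Hm\le1$, we conclude that $Z\ge2^{n-9}Hm\theta$. ∎

### Proof of Theorem 3

The coefficients $d_\omega$ do not depend on $r^\dagger$. Each minimum in $\mathrm{Lin}_\omega$ is a feasible, bounded linear program with $O(|\mathcal S|)$ variables and constraints, whose objective vector is linear in $r^\dagger$. Replacing each minimum by its dual maximum makes (3) a linear system of polynomial size. The $L^1$ objective is linearized as usual.

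Lemma 2 gives
$$\mathrm{Lin}_\omega-2H\rho-\eta\ \le\ \min_{G\text{ plausible}}g_\omega(G)\ \le\ \mathrm{Lin}_\omega+\eta.$$
For the right inequality, choose $\xi=0$ and a minimizing $\Delta$ at every triple.

By the left inequality, (3) implies $M(r^\dagger)\ge\iota$. By the right, every poisoning with margin $\iota+2H\rho+2\eta$ satisfies (3). If $\tau H\le1$, then $2H\rho+2\eta\le10H\rho+8\tau^2H^3b$. Otherwise the claimed slack exceeds $2b$ and is trivial. ∎

### Proof of Theorem 4

**Parameters.** Let $L=\lfloor\min\{H/3,\tau^{-2/3}\}\rfloor$ and $\lambda=\lceil\tau N\rceil/N\in[\tau,2\tau]$. For small $c_0$ we have $L\ge24/\gamma$, $\ \tau L\le c_0$, and
$$\min\{1,\tau^2H^3\}/216\le\tau^2L^3\le1.$$
Define
$$W=L\Big(\frac b4+\rho\Big),\qquad Y=L\rho+\frac b4\sum_{j=0}^{L-1}\big(1-(1-\tau)^j\big),\qquad \kappa=\tau\sum_{j=0}^{L-1}(1-\tau)^{L-1-j}(1-2\lambda)^j,$$
$$B=2(L+2)\rho+2\tau W,\qquad t=B+2\kappa Y(\alpha+\gamma/2).$$
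Bernoulli's inequality and $\tau j/2\le1-(1-\tau)^j\le\tau j$ give
$$\tau L^2b/32\le Y\le\tau L^2b/4\le W/4,\qquad \tau L/2\le\kappa\le\tau L.$$
Moreover $\tau W\le c_0b$ and $0\le t\le(3/4+6c_0)b$.

**Construction.** The states are two absorbing *poles* $o^+,o^-$ and the set
$$X=\{(e,u,\sigma):e\in E,\ u\in e,\ \sigma=\pm1\}.$$
Let $X^\sigma$ be the states of $X$ with sign $\sigma$, and let $X_u$ be those with vertex $u$. The *mate* $x'$ of $x=(e,u,\sigma)$ has the same edge and sign, and the other endpoint.

The target action is 1. The last $2L+2$ periods form four consecutive phases.

| Phase | Length | Move from $x=(e,u,\sigma)$ | Action 1 pays at $x$ | Action 1 pays at $o^\sigma$ |
|---|---|---|---|---|
| Test | $1$ | uniform on $X^-$ under action 1, on $X^+$ under action 2 | $t$ | $0$ |
| Swap | $L$ | to $x'$ with probability $\lambda$, otherwise stay | $-\sigma\tau W$ | $0$ |
| Merge | $1$ | uniform on $X_u$ | $-\sigma\tau W$ | $0$ |
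| Final | $L$ | stay | $0$ | $\sigma b/4$ |

In earlier periods the state stays fixed and action 1 pays 0. Action 2 always pays $-b$, except that it pays 0 on $X$ in the test period. All average transition matrices are doubly stochastic, and all probabilities are multiples of $1/N$.

By (4), every comparison other than those on $X$ in the test period has gap at least $3b/4-2\rho-4\tau Hb\ge b/2$. Fix a test comparison on $X$, with gap $g$. We claim that
$$\Big|\max_{G\text{ plausible}}(t-g(G))-B-2\kappa Y\operatorname{cut}(\Gamma)\Big|\le6\tau Y.\tag{5}$$
Given (5), the worst-case gap is at least $\gamma\kappa Y-6\tau Y$ in case 1, and at most the negative of this number in case 2. The theorem follows because
$$\gamma\kappa Y-6\tau Y\ge\gamma\tau LY/4\ge\gamma\tau^2L^3b/128.$$

**The swap operator.** For $f:X^\sigma\to\mathbb R$, define
$$(\mathcal Tf)(x)=(1-\lambda)f(x)+\lambda f(x')-\tau\min\{f(x),f(x')\}.$$
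This is the maximum of two linear forms with nonnegative coefficients summing to $1-\tau$. So $\mathcal T$ is monotone and does not increase the supremum norm. If a pair of mates has mean $\mu$ and absolute difference $d$, then $\mathcal T$ changes these to $(1-\tau)\mu+\tau d/2$ and $(1-2\lambda)d$. Therefore
$$\operatorname{avg}\mathcal T^Lf=(1-\tau)^L\operatorname{avg}f+\frac\kappa2\operatorname{avg}_x|f(x)-f(x')|.\tag{6}$$

**Upper bound in (5).** Fix a plausible game. For $0\le j\le L+1$, let $V^{(j)}$ be its value function $j$ periods before the start of the final phase.

We have $|V^{(0)}|\le W$ everywhere. On $X$ we have $|V^{(0)}|\le Y$, because the chain stays put for $j$ steps with probability at least $(1-\tau)^j$. Each transition from $X$ reaches a pole with probability at most $\tau$. Since $Y+2(L+1)\tau W\le W$, induction on $j$ gives
$$|V^{(j)}|\le Y+2j\tau W+j\rho\ \text{ on }X,\qquad |V^{(j)}|\le W+j\rho\ \text{ everywhere}.$$
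In particular, $v_j^\sigma:=\sigma V^{(j)}-j\rho\le W$.

A transition error can remove mass only from the empirical support. So whenever $f\le W$ and $\|p-\hat p\|_1\le2\tau$,
$$p\cdot f\le\hat p\cdot f+\tau\Big(W-\min_{\operatorname{supp}\hat p}f\Big).\tag{7}$$
Apply this at $x\in X^\sigma$ in a merge or swap period, with empirical row $\hat p$. The reward cancels the term $\tau W$, leaving
$$v^\sigma_{j+1}(x)\le\hat p\cdot v_j^\sigma-\tau\min_{\operatorname{supp}\hat p}v_j^\sigma.$$

Let $y_u\in[-Y,Y]$ be the average of $V^{(0)}$ over $X_u$, and regard $y$ as a function on $X^\sigma$. The merge step gives $v_1^\sigma\le\sigma y+\tau Y$ on $X^\sigma$. The swap steps then give
$$v^\sigma_{L+1}\le f^\sigma:=\mathcal T^L(\sigma y+\tau Y)\quad\text{on }X^\sigma,$$
where $|f^\sigma|\le2Y\le W$. Extend $f^\sigma$ by $W$ outside $X^\sigma$, and apply (7) to the two test transitions. Using (6), in which the terms $\pm\operatorname{avg}y$ cancel, we get
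$$\begin{aligned}t-g&\le2(L+2)\rho+\sum_\sigma\big[\operatorname{avg}_{X^\sigma}f^\sigma+\tau(W+2Y)\big]\\&\le B+\kappa\operatorname{avg}_{uv\in E}|y_u-y_v|+6\tau Y.\end{aligned}$$
The last average is convex in $y$. Its maximum over $[-Y,Y]^U$ is attained at a corner and equals $2Y\operatorname{cut}(\Gamma)$.

**Lower bound in (5).** Let $\chi:U\to\{\pm1\}$ be a maximum cut. Define a game by changing the following entries. After the test period, only entries of action 1 are changed.

- At $o^\sigma$, add $\sigma\rho$ to the reward in every period after the test.
- At $x\in X_u$ in the final phase, add $\chi(u)\rho$ to the reward and move mass $\tau$ to $o^{\chi(u)}$.
- At $x\in X^\sigma$ in the merge and swap phases, add $\sigma\rho$ to the reward and move mass $\tau$ to $o^\sigma$. In the merge period, remove this mass proportionally. In a swap period, remove it from whichever of $x,x'$ has the smaller next-period value of $v^\sigma$.
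- For the test action leading to $X^\sigma$, add $\sigma\rho$ to the reward and move mass $\tau$ proportionally to $o^\sigma$.

All changed rewards remain in $[-b,b]$, and $\lambda,1-\lambda\ge\tau$. The game is therefore plausible.

In this game $v_j^\sigma(o^\sigma)=W$ for all $j$, and $V^{(0)}=\chi Y$ on $X$. On $X^\sigma$ we have $v_1^\sigma=(1-\tau)\sigma\chi Y$ and $v_{L+1}^\sigma=\mathcal T^Lv_1^\sigma$. By (6),
$$t-g=B+2(1-\tau)^2\kappa Y\operatorname{cut}(\Gamma)\ge B+2\kappa Y\operatorname{cut}(\Gamma)-4\tau Y.\qquad∎$$

### Proof of Theorem 5

**Construction.** Let $\mathcal S=U\cup E\cup\{o\}$, $\ D=12H\rho$, and $C=2DNH|\mathcal S|$. Let $J$ be the least multiple of $2|U|$ with $NJ\varepsilon>KC$, so that $J=O(KH|\mathcal S|)$.

Learner 1 has two actions, with target 1. Learner 2 receives $b$ for its target action, called *idle*, and $-b$ otherwise. Under idle the state stays fixed, and learner 1's two actions pay $b$ and $-b$.

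A *probe* $(p,q,t_h)$ is another action of learner 2. Under it, from any state in period $h$, learner 1's action 1 pays $t_h$ and moves according to $p$, while action 2 pays 0 and moves according to $q$. A *check* $(p,q,\mu,T)$ consists of $J$ copies of each of the probes
$$(p,\ q,\ T+(H-h)\mu)\qquad\text{and}\qquad(q,\ p,\ T-(H-h)\mu).$$
If the probes have their clean empirical rewards and transitions, their two gaps are
$$T\pm\big[(H-h)\mu-(q-p)\cdot V_{h+1}\big],\tag{8}$$
where $V$ is learner 1's value. We include the following checks.

| Check | $p$ | $q$ | $\mu$ | $T$ |
|---|---|---|---|---|
| Edge $e=uv$ | uniform on $\{u,v\}$ | point mass at $e$ | $D$ | $4H\rho$ |
| Global | uniform on $U$ | point mass at $o$ | $\alpha(2D-\rho/2)$ | $(1+\alpha/2+\gamma/4)H\rho$ |

Probe rewards have absolute value at most $28H^2\rho\le b$.

Averaged over learner 1's actions, a check sends the integer vector of masses $J(p+q)$ from each state. We equalize the totals by giving learner 2 polynomially many *filler* actions. Each leads to one fixed state and pays learner 1 as idle does. The average transition matrix is now doubly stochastic.

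For a poisoning, write learner 1's empirical reward at the target joint action as $b-z_k(x)$ in period $k$ and state $x$. Then $0\le z_k(x)\le2b$. The corresponding confidence interval always has length at least $\rho$. Its length is $2\rho$ when $\rho\le z_k(x)\le2b-\rho$.

**Case 1.** Take a cover with exactly $\alpha|U|$ vertices. In every period, set $z=2D$ on the cover, $z=0$ on the other vertices and on $o$, and
$$z(e)=\tfrac12(z(u)+z(v))-D\in\{0,D\}\qquad\text{for }e=uv.$$
This costs at most $C$.

First consider plausible games with $P=\hat P$. Edge probes have empirical gap $4H\rho$, and hence gap at least $2H\rho$. For the global check, each period's contribution to $(q-p)\cdot V$ lies in an interval with midpoint $\alpha(2D-\rho/2)$ and half-length $(1+\alpha/2)\rho$. Its probes therefore have gap at least $\gamma H\rho/4-2\rho$.

Now allow any plausible $P$. The law of the trajectory changes by at most $\tau H$ in total variation, and all continuation rewards lie in $[b-3D,b]$. So each of learner 1's $Q$ values changes by at most $3\tau H^2D\le36c_0H\rho$. For small $c_0$, every probe retains a gap of at least $\gamma H\rho/8=2\varepsilon$.

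Every other comparison has gap at least $2b-2D-2\Lambda\ge b$, by Lemma 2. Hence $\mathrm{OPT}(2\varepsilon)\le C$.

When $\tau=0$, the two $Q$ values of a probe depend on disjoint reward entries, so their separate extremes are attained in one game. The bound for the other comparisons already treats the two values separately. This poisoning therefore also satisfies (2) with $\iota=2\varepsilon$. Together with case 2, this proves the Remark.

**Case 2.** Suppose that a poisoning has $M(r^\dagger)\ge0$ and costs less than $NJ\varepsilon$. Fix a state. For every probe and period, some copy has its two empirical rewards changed by less than $\varepsilon$ in total.

Consider plausible games that differ from the poisoned empirical game only in the rewards of the target joint action. By (8), each of them satisfies
$$\big|(q-p)\cdot V_{h+1}-(H-h)\mu\big|\le T+\varepsilon\tag{9}$$
for every check and period. Apply (9) to the empirical game at $h=k-1$ and $h=k$, and subtract. For $2\le k\le H$ this gives
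$$\tfrac12(z_k(u)+z_k(v))\ge z_k(e)+D-10H\rho\ge\rho\qquad(e=uv),$$
$$\rho\le\operatorname{avg}_Uz_k-z_k(o)\le28H\rho.$$
By the first line, $\{u:z_k(u)\ge\rho\}$ is a vertex cover, so it contains at least an $\alpha+\gamma$ fraction of the vertices. By the second, $z_k(o)\le2b-\rho$.

Let $w_k$ be the interval length at $o$ plus the average interval length on $U$, in period $k$. We claim that $w_k\ge(2+\alpha+7\gamma/8)\rho$.

- If $z_k(o)\ge\rho$, then $w_k\ge3\rho$. This suffices because $\alpha+\gamma\le1$.
- Otherwise $\operatorname{avg}_Uz_k\le29H\rho$. The fraction of vertices with $z_k>b$ is then at most $29H\rho/b\le\gamma/8$. So at least an $\alpha+7\gamma/8$ fraction have intervals of length $2\rho$, which gives the claim.

The rewards vary independently within their intervals. For the global check, the range of $(q-p)\cdot V_2$ therefore has length at least $(H-1)(2+\alpha+7\gamma/8)\rho$. But (9) bounds this length by
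$$2(T+\varepsilon)=H(2+\alpha+5\gamma/8)\rho.$$
This is a contradiction for $H>12/\gamma$. Hence $\mathrm{OPT}(0)\ge NJ\varepsilon>KC$. ∎

### Proofs of Theorem 6 and Corollary 7

The upper bound follows from Theorem 3 and the fact that slack $2b$ is trivial.

For the lower bound, take an algorithm with slack at most $\varepsilon$ and ratio $K$, and run it with $\iota=\varepsilon$. On the instances of Theorem 4, it must return $r^0$ in case 1 and cannot do so in case 2. On those of Theorem 5, it must return a poisoning of cost at most $KC$ in case 1 and cannot do so in case 2. Either way, it solves an NP-hard problem.

If $\tau H^2>c_0$, then $H\rho\le2\tau^2H^3b/c_0$, so Theorem 4 has $\varepsilon=\Omega(\varepsilon^*)$. If $\tau H^2\le c_0$, then $H^2\rho\le2c_0b$. Both theorems then apply, and the larger of their two values of $\varepsilon$ is $\Omega(\varepsilon^*)$.

For Corollary 7, substitute $\tau=\nu^{-1/2}$ and $\rho\le2b\nu^{-1/2}$ into Theorems 3, 4, and 1, respectively. ∎
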